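# A sharp NP-hardness threshold for the leading constant of quadratically convergent bounding operations

Claude

*Autonomous unpublished manuscript*

**Abstract** Scholz proved that the centered form and Baumann's form yield bounding operations with a rate of convergence of two. The constant in this result grows with the dimension, even if the spectral norm of the Hessian is bounded by a fixed number $L$. We determine how small the leading constant can be made in polynomial time. For twice continuously differentiable functions whose second derivatives have linearly convergent inclusion functions, we construct a deterministic polynomial-time bounding operation with a gap of at most $0.07\,L\,\delta^2+O(\delta^3)$ on boxes of diameter $\delta$, in every dimension. Replacing $0.07$ by $0.0697$ is NP-hard, already for quadratic functions. More generally, for Hessians with eigenvalues in $[-\alpha,\beta]$, where $\alpha,\beta\ge0$, we identify a threshold which our operation approaches arbitrarily closely and below which the problem is NP-hard. We calculate it in closed form for $\beta\le\alpha$.

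**Keywords** Global optimization · Interval analysis · Geometric branch-and-bound · Rate of convergence · Semidefinite programming · Hardness of approximation

## 1 Introduction

Consider the problem

$$\min_{x\in X} f(x),$$

where $X\subset\mathbb R^n$ is a box and $f$ is smooth but not necessarily convex. For each subbox $Y$ that it visits, a geometric branch-and-bound method needs a lower bound $LB(Y)$ and a point $P(Y)\in Y$. Schöbel and Scholz (2010) measure the quality of such a pair by comparing the gap $f(P(Y))-LB(Y)$ with a power of the diameter $\delta(Y)$. Scholz (2012, Theorem 6 and Corollary 7) proved that

$$f(P(Y))-LB(Y)\le C\cdot\delta(Y)^2 \tag{1}$$

for the centered form and for the form of Baumann (1988). His experiments indicate that the constant $C$ strongly affects the number of iterations; see Wechsung et al. (2014) for a theoretical account of this effect.

Exponents larger than two are known. We refer to Cornelius and Lohner (1984) and Hormann et al. (2023) for one variable, to Zhang et al. (2026) for two variables, and to Neumaier (2003), Schöbel and Scholz (2010), and Kumar and Bajaj (2026) for general $n$. For general $n$, these methods minimize a non-convex model globally, for instance by visiting all faces or vertices of $Y$. Some such expense is to be expected, since Kreinovich (2002) showed that range estimation with quadratic accuracy is NP-hard once the constant is small enough. Hence, if the work per box has to be polynomial in $n$, what can be improved in (1) is the constant.

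Assume that $\|\nabla^2f\|\le L$. Then the centered form and Baumann's form may need a constant of order $\sqrt n\,L$, see Example 1. The best dimension-free guarantee known to us is $C=L/8$, given by the $\alpha$BB underestimator of Maranas and Floudas (1994).

In this paper we find the threshold for the leading constant. For Hessians with eigenvalues in $[-\alpha,\beta]$, where $\alpha,\beta\ge0$, we define a number $K(\alpha,\beta)$ and prove three statements.

1. If the second derivatives of $f$ have linearly convergent inclusion functions, then for every $C>K(\alpha,\beta)/8$ a gap of at most $C\,\delta(Y)^2+O(\delta(Y)^3)$ can be achieved. Apart from evaluations of $f$, its derivatives, and these inclusion functions, this takes deterministic polynomial time (Theorem 8). The constant of the cubic term depends on $f$.
2. For every $0\le C<K(\alpha,\beta)/8$ the task is NP-hard, even for quadratic functions (Theorem 12).
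3. For $\beta\le\alpha$ the number $K(\alpha,\beta)$ has a closed form (Theorem 5). In particular, $K(L,L)/8=0.06971\ldots\cdot L$.

Our methods build on earlier work. The lower bound is the relaxation of Shor (1987), applied to the quadratic Taylor polynomial. Gaussian rounding goes back to Goemans and Williamson (1995), and Nesterov (1998) and Ye (1999) extended it to quadratic programs on boxes. Their errors are fractions of the range of the objective function, and this range is of order $\delta(Y)$ where the gradient does not vanish. Rounding by clipped linear functions was used by Megretski (2001), Charikar and Wirth (2004), and Feige and Langberg (2006).

Hard instances of the form "projection minus a multiple of the identity" originate in work of Davie and Reeds on Grothendieck's constant, see Khot and O'Donnell (2009) and Bhattiprolu et al. (2022). Our reduction follows Guruswami et al. (2016) and Briët et al. (2017), and the idea that one quantity governs both rounding and hardness is familiar from Raghavendra (2008). For concave quadratic forms on boxes centered at the origin, the threshold already follows from Nesterov (1998) and Briët et al. (2017). What we add is the sharp additive analysis for an arbitrary gradient and an indefinite Hessian. Its main ingredients are Definition 3 and the Gaussian inequality in Lemma 4.

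Section 2 collects the notation. In Sect. 3 we define and calculate $K(\alpha,\beta)$. The new bounding operation is analyzed in Sect. 4, and Sect. 5 contains the matching hardness result. Section 6 discusses the scope of the results.

## 2 Interval analysis and bounding operations

**Notation 1** The endpoints of a compact interval $A$ are $A^L$ and $A^R$, and $\delta(A)=A^R-A^L$. For $r\in\mathbb R^n$ with $r\ge0$ we write

$$Q_r=[-r_1,r_1]\times\cdots\times[-r_n,r_n].$$

Every box has the form $Y=c+Q_r$, with ***center*** $c=c(Y)$ and ***diameter*** $\delta(Y)=2\|r\|$. Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The letter $Z$ denotes a standard normal random variable, with density $\varphi$ and distribution function $\Phi$.

**Definition 2** (Schöbel and Scholz 2010) A ***bounding operation*** assigns to every box $Y\subseteq X$ a number $LB(Y)\le\min_{x\in Y}f(x)$ and a point $P(Y)\in Y$. It has the ***rate of convergence*** $p$ if $f(P(Y))-LB(Y)\le C\cdot\delta(Y)^p$ for some $C$ and all $Y\subseteq X$.

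Let $G_k$ be the natural interval extension of $\partial f/\partial x_k$. The centered form and Baumann's form use

$$LB(Y)=f(b)+\sum_{k=1}^n\big(G_k(Y)\cdot(Y_k-b_k)\big)^L,$$

where $b$ is the center of $Y$ or a point which maximizes this bound, respectively. The assumptions of Scholz (2012, Theorem 6) imply $\delta(G_k(Y))\le C_k\cdot\delta(Y)$, and his proof gives (1) for the centered form with the constant

$$C_0=\tfrac12(C_1+\cdots+C_n). \tag{2}$$

The dependence on $n$ is a property of the operations themselves.

**Example 1** Let $n$ be a power of four and let $H$ be $L/\sqrt n$ times the symmetric Hadamard matrix of Sylvester, so that $\|H\|=L$. Consider $f(x)=\frac12x^THx$ on $Y=[-\mu,\mu]^n$. Then $G_k(Y)=[-\sqrt nL\mu,\sqrt nL\mu]$, both forms use $b=0$, and $LB(Y)=-n^{3/2}L\mu^2$. Since $f\ge-nL\mu^2/2$ on $Y$, every choice of $P(Y)$ gives

$$f(P(Y))-LB(Y)\ge\Big(\frac{\sqrt n}4-\frac18\Big)\cdot L\cdot\delta(Y)^2\quad\text{for all }\mu>0.$$

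We work under the following assumption, which involves one more derivative than that of Scholz.

**Assumption A** The function $f$ is twice continuously differentiable on $X$. For every box $Y\subseteq X$ we are given intervals $F_{jk}(Y)$ which contain the range of $\partial^2f/\partial x_j\partial x_k$ on $Y$ and satisfy $\delta(F_{jk}(Y))\le C_{jk}\cdot\delta(Y)$. We put $\Gamma=(\sum_{j,k}C_{jk}^2)^{1/2}$.

For example, the natural interval extensions have this property if the second derivatives satisfy the conditions of Scholz (2012, Lemma 4). In statements on running times, the box, the values $f(c)$, $\nabla f(c)$, $\nabla^2f(c)$, and the intervals $F_{jk}(Y)$ are regarded as rational input data.

**Lemma 1** *Suppose that Assumption A holds. For $Y=c+Q_r\subseteq X$ define*

$$q(x)=\nabla f(c)^Tx+\tfrac12x^T\nabla^2f(c)\,x\quad\text{and}\quad \mathrm{rem}(Y)=\tfrac12\sum_{j,k}\delta(F_{jk}(Y))\,r_jr_k.$$

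*Then $|f(c+x)-f(c)-q(x)|\le\mathrm{rem}(Y)\le\frac\Gamma8\,\delta(Y)^3$ for all $x\in Q_r$.*

*Proof* By Taylor's theorem, $f(c+x)-f(c)-q(x)=\frac12x^T(\nabla^2f(y)-\nabla^2f(c))x$ for some $y\in Y$. The entries of both Hessians lie in the intervals $F_{jk}(Y)$, which gives the first inequality. The second follows from $\sum C_{jk}r_jr_k\le\Gamma\|r\|^2$. □

## 3 The threshold constant

### 3.1 Definition and first properties

Fix $\alpha,\beta\ge0$ with $\alpha+\beta>0$. For a number $r>0$ define

$$h_r(z)=\max_{|x|\le r}\Big(zx-\frac\beta2x^2\Big).$$

This function is piecewise quadratic and Lipschitzian with constant $r$.

**Definition 3** A ***profile*** is a finite list of triples $(r_i,\lambda_i,\rho_i)$ with $r_i>0$, $\lambda_i\in\mathbb R$, $\rho_i\ge0$, and $\sum_i\rho_i^2\le\alpha+\beta$. Its ***normal value*** is $\mathcal N=\min_{s\ge0}N(s)$, where

$$N(s)=\frac{s^2}2-\sum_i\mathbb E\,h_{r_i}(\lambda_i+s\rho_iZ).$$

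Its ***discrete value*** $\mathcal D$ is the minimum of

$$\frac{s^2}2+\sum_i\Big(\frac\beta2(m_i^2+\sigma_i^2)-\lambda_im_i-s\rho_i\sigma_i\Big) \tag{3}$$

over all $s\ge0$, $m_i\in\mathbb R$, and $\sigma_i\ge0$ with $m_i^2+\sigma_i^2\le r_i^2$. The ***threshold constant*** is

$$K(\alpha,\beta)=\sup\frac{2(\mathcal N-\mathcal D)}{\|r\|^2},$$

where the supremum is taken over all profiles.

Throughout the paper we write

$$\Lambda=\sqrt{\alpha+\beta}\cdot\|r\|.$$

Since $\sum\rho_ir_i\le\Lambda$, the sum in $N(s)$ is Lipschitzian in $s$ with constant $\Lambda$. Hence $N$ attains its minimum in $[0,\Lambda]$ and is Lipschitzian there with constant $2\Lambda$. The minimum of (3) is also attained with $s\le\Lambda$. In particular, $\mathcal N$ and $\mathcal D$ depend continuously on the profile.

For $\alpha,\beta>0$ let $A=\beta/(\alpha+\beta)$, let $\tau>0$ solve $2\Phi(\tau)-1=A$, and define

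$$\kappa(\alpha,\beta)=(\alpha+\beta)\Big(1-A^2-\frac{2A\,\varphi(\tau)}\tau\Big). \tag{4}$$

We extend this continuously by $\kappa(\alpha,0)=(1-2/\pi)\,\alpha$.

**Notation 4** If $\alpha+\beta=1$ and $0<\beta<1$, we put $\theta=\beta/\tau$ and, for $t\ge0$,

$$\xi_t=\max\Big\{-1,\min\Big\{1,\frac{Z+t}\tau\Big\}\Big\},$$

$$m(t)=\mathbb E\,\xi_t,\qquad a(t)=\mathbb E\,Z\xi_t,\qquad e(t)=\mathbb E\,\xi_t^2.$$

Gaussian integration by parts gives

$$a(t)=m'(t)=\frac1\tau\int_{-\tau}^\tau\varphi(y-t)\,dy,\qquad a(0)=\theta. \tag{5}$$

Moreover, $e(0)=(\beta-2\tau\varphi(\tau))/\tau^2+1-\beta$, and therefore

$$\kappa(\alpha,\beta)=1-\theta^2+\beta\,(e(0)-1). \tag{6}$$

**Lemma 2** *We have $0\le K(\alpha,\beta)\le\alpha$. The function $K$ is positively homogeneous and continuous on the segment $\alpha+\beta=1$. If $\alpha>0$, then $K(\alpha,\beta)\ge\kappa(\alpha,\beta)$.*

*Proof* If all $\rho_i$ vanish, then $\mathcal N=\mathcal D$. Thus $K\ge0$. At a minimizer of (3) we have $\mathcal N\le N(0)\le\sum(\beta m_i^2/2-\lambda_im_i)$ and

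$$\frac{s^2}2-s\sum_i\rho_i\sigma_i\ge-\frac{\alpha+\beta}2\sum_i\sigma_i^2.$$

Hence $\mathcal N-\mathcal D\le\frac\alpha2\sum\sigma_i^2$, which gives $K\le\alpha$.

Multiplying $\alpha,\beta,\lambda_i$ by $\mu>0$ and $\rho_i,s$ by $\sqrt\mu$ multiplies $\mathcal N$ and $\mathcal D$ by $\mu$. This shows homogeneity. If $\beta$ grows by $\mu$ while $\alpha+\beta$ stays fixed, then both $\mathcal N$ and $\mathcal D$ grow by an amount in $[0,\mu\|r\|^2/2]$. This shows continuity.

For the last claim we may therefore assume $\alpha+\beta=1$ and $0<\beta<1$. Take the profile with the single triple $(1,0,1)$. The choice $s=\sigma_1=1$, $m_1=0$ gives $\mathcal D\le(\beta-1)/2$. Integration by parts yields

$$N'(s)=s\Big(1-\frac{\Pr(|Z|<\beta/s)}\beta\Big),$$

which is negative for $0<s<\theta$ and positive for $s>\theta$. The maximum defining $h_1(\theta Z)$ is attained at $\xi_0$, so $\mathcal N=N(\theta)=(\beta e(0)-\theta^2)/2$. Now (6) gives $2(\mathcal N-\mathcal D)\ge\kappa(\alpha,\beta)$. □

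### 3.2 A closed form

The numbers $\lambda_i$ will account for the gradient of the objective function. Our next goal is to show that they do not increase the threshold if $\beta\le\alpha$.

In the following two lemmas we assume $\alpha+\beta=1$ and $0<\beta\le\frac12$. Then $\tau\le\Phi^{-1}(3/4)<0.68$. The number

$$\theta=\sqrt{2/\pi}\cdot\frac1\tau\int_0^\tau e^{-y^2/2}dy$$

decreases in $\tau$, so $\theta\ge0.5/0.68$. Also $\theta\le\sqrt{2/\pi}\,(1-\tau^2/6+\tau^4/40)\le0.8\,(1-\tau^2/7)$. Consequently,

$$\tau^2<\frac12,\qquad\frac12<\theta^2<\frac2\pi,\qquad\tau+2\theta<2.2<\sqrt5. \tag{7}$$

**Lemma 3** *We have $m(t)\ge\tanh(\theta t)$ for all $t\ge0$.*

*Proof* Let $S=Z_\tau+\theta(\epsilon_1+\epsilon_2)$. Here $Z_\tau$ is distributed as $Z$ conditioned on $|Z|<\tau$, the $\epsilon_i$ are uniform signs, and the three variables are independent. By (5), $a(t)=\theta e^{-t^2/2}\,\mathbb E\,e^{tZ_\tau}$. Hence

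$$\frac d{dt}\big(m(t)-\tanh\theta t\big)=\frac{\theta e^{-t^2/2}}{\cosh^2\theta t}\Big(\mathbb E\,e^{tS}-e^{t^2/2}\Big)=\frac{\theta e^{-t^2/2}}{\cosh^2\theta t}\sum_{k\ge1}(\mu_k-1)\frac{t^{2k}}{2^kk!},$$

where $\mu_k=\mathbb E\,S^{2k}/(2k-1)!!$. From (7) we obtain $\mu_1\ge2\theta^2>1$ and

$$\mu_{k+1}\le\frac5{2k+1}\,\mu_k\le\mu_k\quad\text{for }k\ge2.$$

Thus there is a $k_0\ge1$ such that $\mu_k\ge1$ for $k\le k_0$ and $\mu_k<1$ for $k>k_0$. After division by $t^{2k_0}$, the series is decreasing in $t>0$. So $m(t)-\tanh\theta t$ first increases and then decreases. It vanishes at $t=0$ and tends to zero for $t\to\infty$, and it is therefore nonnegative. □

**Lemma 4** *Let $m\in\mathbb R$, $\sigma\ge0$, and $R=\sqrt{m^2+\sigma^2}$. Then there is a function $\xi$ of $Z$ with $|\xi|\le R$ and $\mathbb E\,\xi=m$ such that*

$$\beta\,(\mathbb E\,\xi^2-R^2)+\frac{(\sigma-\theta\,\mathbb E\,Z\xi)^2}{1-\theta^2}\le\kappa(\alpha,\beta)\cdot R^2.$$

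*Moreover, $\kappa(\alpha,\beta)\ge0$.*

*Proof* By scaling, and by replacing $\xi(Z)$ with $-\xi(-Z)$ if necessary, we may assume $R=1$ and $m\ge0$. Put $\Delta=1-\theta^2$, $\sigma(t)=\sqrt{1-m(t)^2}$, and

$$\ell(t)=\beta\,(e(t)-1)+\frac{(\sigma(t)-\theta a(t))^2}\Delta.$$

The function $m(t)$ takes every value in $[0,1)$, and $\ell(0)=\kappa(\alpha,\beta)$ by (6). It suffices to prove $\ell(t)\le\ell(0)$. Indeed, $\xi=\xi_t$ then settles all $m<1$. Since $\ell(t)\to0$ for $t\to\infty$, we also get $\kappa(\alpha,\beta)\ge0$, and $\xi=1$ settles $m=1$.

We first rewrite $\ell(t)-\ell(0)$. Define

$$u(t)=\frac{\int_{-\tau}^\tau y\,\varphi(y-t)\,dy}{\int_{-\tau}^\tau\varphi(y-t)\,dy}=\frac{\int_0^\tau y\sinh(ty)\,\varphi(y)\,dy}{\int_0^\tau\cosh(ty)\,\varphi(y)\,dy}\ge0.$$

Differentiation gives $a'=(u-t)a$, $\sigma'=-ma/\sigma$, and $e'=2ua/\tau$, so that $\beta e'=2\theta ua$. In the following, integrals with respect to $dm=a\,dt$ run over the parameter interval $[0,t]$. With

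$$U=\int\theta u\,dm\quad\text{and}\quad W=\int\Big(\frac m\sigma-\theta t\Big)dm$$

we find $\beta(e(t)-e(0))=2U$ and $\sigma-\theta a=\Delta-U-W$. Hence

$$\ell(t)-\ell(0)=\frac{(U+W)^2}\Delta-2W. \tag{8}$$

Next we estimate $U$ and $W$. On $[0,\tau]$, the function $y\tanh(ty)$ increases and $\varphi$ decreases. Chebyshev's integral inequality for the measure $\cosh(ty)\,dy$ and (7) therefore give, for $t>0$,

$$u(t)\le\frac{\int_0^\tau y\sinh(ty)\,dy}{\int_0^\tau\cosh(ty)\,dy}=\tau\coth(\tau t)-\frac1t\le\frac{\tau^2t}3\le\frac t6.$$

Let $z=\operatorname{artanh}m$ and $J=\int z\,dm$. Then $J\le z^2/2$ because $dm\le dz$, and $J\le\int_0^1\operatorname{artanh}x\,dx=\log2$. Lemma 3 states that $\theta t\le z$. Since $m/\sigma=\sinh z\ge z+z^3/6$, we obtain

$$0\le U\le\frac J6\quad\text{and}\quad W\ge\int\frac{z^3}6\,dm\ge\frac13\int Jz\,dm=\frac{J^2}6.$$

In particular, $U^2\le W/6$ and $U<0.12$.

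Finally, $a^2\le\operatorname{Var}\xi_t\le\sigma^2$ by the Cauchy–Schwarz inequality. Thus $\sigma-\theta a\ge0$, that is, $U+W\le\Delta$. Altogether,

$$(U+W)^2=U^2+W(2U+W)\le W\Big(\frac16+0.12+\Delta\Big)\le2\Delta W,$$

where we used $\Delta>1-2/\pi>0.36$. By (8), the proof is complete. □

**Theorem 5** *If $\alpha>0$ and $0\le\beta\le\alpha$, then $K(\alpha,\beta)=\kappa(\alpha,\beta)$.*

*Proof* By Lemma 2 it remains to show $K\le\kappa$ for $\alpha+\beta=1$ and $0<\beta\le\frac12$. Consider any profile and a minimizer $s,m_i,\sigma_i$ of (3). Let $\xi_i$ be the function from Lemma 4 for $(m_i,\sigma_i)$ and let $a_i=\mathbb E\,Z\xi_i$. Inserting $x=\xi_i$ into the definition of $h_{r_i}$ gives

$$\mathcal N\le N(\theta s)\le\frac{\theta^2s^2}2+\sum_i\Big(\frac\beta2\,\mathbb E\,\xi_i^2-\lambda_im_i-\theta s\rho_ia_i\Big).$$

We subtract (3) and use $s^2\ge\sum(s\rho_i)^2$. This yields

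$$
\begin{aligned}
2(\mathcal N-\mathcal D)&\le\sum_i\Big(\beta(\mathbb E\,\xi_i^2-m_i^2-\sigma_i^2)+2s\rho_i(\sigma_i-\theta a_i)-(1-\theta^2)(s\rho_i)^2\Big)\\
&\le\sum_i\Big(\beta(\mathbb E\,\xi_i^2-m_i^2-\sigma_i^2)+\frac{(\sigma_i-\theta a_i)^2}{1-\theta^2}\Big)\le\kappa(\alpha,\beta)\cdot\|r\|^2. \qquad\square
\end{aligned}
$$

**Example 2** For $\alpha=\beta=L$ we have $\tau=\Phi^{-1}(3/4)=0.674489\ldots$ and $\varphi(\tau)=0.317776\ldots$, so

$$K(L,L)=\Big(\frac32-\frac{2\varphi(\tau)}\tau\Big)\cdot L=0.55772\ldots\cdot L.$$

In the concave case, $K(L,0)=(1-2/\pi)\cdot L=0.36338\ldots\cdot L$.

## 4 The semidefinite interval bounding operation

### 4.1 Relaxation and rounding

In view of Lemma 1 we consider

$$q(x)=g^Tx+\tfrac12x^THx,\qquad-\alpha I\preceq H\preceq\beta I,\qquad q^*=\min_{x\in Q_r}q(x). \tag{9}$$

We assume $r_i>0$ for all $i$, since deleting the other coordinates preserves the bounds on $H$. The relaxation of Shor (1987) minimizes

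$$\mathrm{val}(m,\Sigma)=q(m)+\tfrac12\operatorname{tr}(H\Sigma)\quad\text{subject to}\quad\Sigma\succeq0,\quad m_i^2+\Sigma_{ii}\le r_i^2\ \ (i=1,\dots,n). \tag{10}$$

This is a semidefinite program in the variables $m$ and $\Sigma+mm^T$, and its optimal value is at most $q^*$.

Let $B=\beta I-H$ and $\|y\|_B^2=y^TBy$, and note that $0\preceq B\preceq(\alpha+\beta)I$. For $y\in\mathbb R^n$ define

$$\Psi(y)=\min_{x\in Q_r}\Big(q(x)+\tfrac12\|x-y\|_B^2\Big)=\tfrac12\|y\|_B^2-\sum_{i=1}^nh_{r_i}\big((By-g)_i\big).$$

This is the forward-backward envelope of Patrinos and Bemporad (2013). The minimization is separable, so a minimizer $x(y)$ is immediately available. For $\beta>0$ it is the projection of $y-\nabla q(y)/\beta$ onto $Q_r$. Clearly,

$$q^*\le q(x(y))\le\Psi(y). \tag{11}$$

**Lemma 6** *Let $(m,\Sigma)$ be feasible for (10) and let $T=\operatorname{tr}(B\Sigma)$.*

*(a) We have $q(m)\le\mathrm{val}(m,\Sigma)+\frac\alpha2\|r\|^2$. If $T=0$, then $q(m)\le\mathrm{val}(m,\Sigma)$.*

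*(b) Let $T>0$ and let $w$ be a centered Gaussian vector with covariance $\Sigma/T$. Then $s\mapsto\mathbb E\,\Psi(m+sw)$ is Lipschitzian on $[0,\Lambda]$ with constant $2\Lambda$, and*

$$\min_{0\le s\le\Lambda}\mathbb E\,\Psi(m+sw)\le\mathrm{val}(m,\Sigma)+\tfrac12K(\alpha,\beta)\,\|r\|^2.$$

*Proof* Part (a) follows from $\operatorname{tr}(H\Sigma)\ge-\alpha\operatorname{tr}\Sigma$ and $\operatorname{tr}(H\Sigma)=\beta\operatorname{tr}\Sigma-T$.

For (b), let $\lambda=Bm-g$ and let $\rho_i$ be the standard deviation of $(Bw)_i$. We have $\mathbb E\|w\|_B^2=1$ and thus $\sum\rho_i^2=\mathbb E\|Bw\|^2\le\alpha+\beta$. So the triples $(r_i,\lambda_i,\rho_i)$ form a profile, and

$$\mathbb E\,\Psi(m+sw)=\tfrac12\|m\|_B^2+N(s).$$

Let $\sigma_i=\sqrt{\Sigma_{ii}}$. The Cauchy–Schwarz inequality gives

$$1=\sum_i\mathbb E\,w_i(Bw)_i\le\frac1{\sqrt T}\sum_i\rho_i\sigma_i.$$

Evaluating (3) at $s=\sqrt T$, we find

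$$\mathcal D\le\frac\beta2\big(\|m\|^2+\operatorname{tr}\Sigma\big)-\lambda^Tm-\frac T2=\mathrm{val}(m,\Sigma)-\tfrac12\|m\|_B^2.$$

The claim now follows from $\mathcal N\le\mathcal D+\frac12K(\alpha,\beta)\|r\|^2$ and the properties of $N$ noted after Definition 3. □

### 4.2 Calculation of the point

We remove the randomness by the method of conditional expectations; compare Mahajan and Ramesh (1999). Because of the form of $\Psi$, only one-dimensional integrals occur.

**Lemma 7** *Given rational data as in (9) and rational numbers $\varepsilon>0$ and $0<\eta<1$, one can calculate a rational number $\underline q\le q^*$ and a rational point $x\in Q_r$ with*

$$q(x)-\underline q\le\tfrac12\min\{\alpha,\ K(\alpha,\beta)+\eta(\alpha+\beta)\}\cdot\|r\|^2+\varepsilon.$$

*The algorithm is deterministic, and its running time is polynomial in the input length and $1/\eta$.*

*Proof* Write $K=K(\alpha,\beta)$, $\nu=\eta/8$, and $\varepsilon'=\min\{\varepsilon,\nu\Lambda^2\}$.

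*The lower bound.* After scaling to $r_i=1$, the feasible set of (10), in the variables $(m,\Sigma+mm^T)$, contains the ball of radius $1/4$ around $(0,I/2)$ and lies in the concentric ball of radius $2n$. For a semidefinite program with such balls, an exactly feasible rational solution within $\varepsilon'$ of the optimal value can be found in time polynomial in the input length and $\log(1/\varepsilon')$, see Grötschel et al. (1988) or de Klerk and Vallentin (2016). Let $(m,\Sigma)$ be such a solution and put

$$\underline q=\mathrm{val}(m,\Sigma)-\varepsilon'\le q^*.$$

By Lemma 6(a), $q(m)-\underline q\le\frac\alpha2\|r\|^2+\varepsilon$, and we may return $m$ if $T=0$. For $T>0$ we construct a second point and return the better of the two.

*Conditional expectations.* A rational $LDL^T$ factorization gives $\Sigma/T=\sum_{k=1}^nu_ku_k^T$, where $u_k=\sqrt{d_k}\,l_k$ with rational $d_k\ge0$ and rational vectors $l_k$. Then $\sum\|u_k\|_B^2=1$, and we can take $w=\sum Z_ku_k$ with independent standard normal $Z_k$.

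For $s\in[0,\Lambda]$, let $\Psi_k$ be the expectation of $\Psi(m+sw)$ given $Z_1=z_1,\dots,Z_k=z_k$. With $y_k=m+s\sum_{j\le k}z_ju_j$ and $\varsigma_{ik}^2=s^2\sum_{j>k}(Bu_j)_i^2$ we have

$$\Psi_k=\tfrac12\|y_k\|_B^2+\frac{s^2}2\sum_{j>k}\|u_j\|_B^2-\sum_i\mathbb E\,h_{r_i}\big((By_k-g)_i+\varsigma_{ik}Z\big). \tag{12}$$

These expectations have closed forms in terms of $\Phi$ and $\varphi$. They can be evaluated in time polynomial in the input length and the number of required digits.

By Lemma 6(b), a search over $O(1/\nu)$ rational grid points finds an $s\in[0,\Lambda]$ with

$$\Psi_0\le\mathrm{val}(m,\Sigma)+\tfrac12K\|r\|^2+\nu\Lambda^2\le\underline q+\tfrac12K\|r\|^2+2\nu\Lambda^2. \tag{13}$$

*Fixing the variables.* Let $R=\lceil\sqrt{2n/\nu}\,\rceil$. We choose $z_1,\dots,z_n\in[-R,R]$ successively such that

$$\Psi_k\le\Psi_{k-1}+2\nu\Lambda^2/n. \tag{14}$$

Assume that $z_1,\dots,z_{k-1}$ have been chosen. If $d_k=0$ we take $z_k=0$, so let $d_k>0$. From (13), (14), and $K\le\alpha$ we get $\Psi_{k-1}-q^*\le(\frac12+4\nu)\Lambda^2\le\Lambda^2$. As a function of $z_k$, the difference $\Psi_k-q^*$ is nonnegative by (11) and has the Gaussian mean $\Psi_{k-1}-q^*$. Since $\Pr(|Z|\le R)\ge1-R^{-2}$,

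$$\min_{|z_k|\le R}\Psi_k\le q^*+\frac{\Psi_{k-1}-q^*}{1-R^{-2}}\le\Psi_{k-1}+\frac{\nu\Lambda^2}n.$$

On $[-R,R]$ we have $\|y_k\|_B\le(1+nR)\Lambda$, and $s\sum_ir_i|(Bu_k)_i|\le\Lambda^2$. Hence (12) is Lipschitzian in $z_k$ with constant $(2+nR)\Lambda^2$.

Now take a grid of polynomially many points with mesh at most $\nu/(3n(2+nR))$ on which $z_k\sqrt{d_k}$ is rational. Evaluate (12) at these points within $\nu\Lambda^2/(3n)$. The point with the smallest calculated value is optimal within $\nu\Lambda^2/n$ and therefore satisfies (14).

At the end, $y_n$ is a rational vector of polynomial length and $\Psi(y_n)=\Psi_n$. By (11), (13), and (14),

$$q(x(y_n))-\underline q\le\tfrac12K\|r\|^2+4\nu\Lambda^2=\tfrac12\big(K+\eta(\alpha+\beta)\big)\|r\|^2. \qquad\square$$

### 4.3 Rate of convergence

Fix a rational $0<\eta<1$. For a box $Y=c+Q_r$ with $\delta(Y)>0$, let $\alpha,\beta\ge0$ be rational numbers, not both zero, with

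$$-\alpha I\preceq\nabla^2f(c)\preceq\beta I. \tag{15}$$

These numbers may depend on $Y$. Apply Lemma 7 to the function $q$ from Lemma 1, with a rational $\varepsilon$ between $\delta(Y)^3/2$ and $\delta(Y)^3$. We define the ***semidefinite interval bounding operation*** by

$$LB(Y)=f(c)+\underline q-\mathrm{rem}(Y)\quad\text{and}\quad P(Y)=c+x.$$

For $\delta(Y)=0$ we put $LB(Y)=f(c)$ and $P(Y)=c$.

**Theorem 8** *Suppose that Assumption A holds and let $M=1+\Gamma/4$. Then $LB(Y)$ is a lower bound for $f$ on $Y$ and, with $\alpha$ and $\beta$ as in (15),*

$$f(P(Y))-LB(Y)\le\frac{\min\{\alpha,\ K(\alpha,\beta)+\eta(\alpha+\beta)\}}8\cdot\delta(Y)^2+M\cdot\delta(Y)^3$$

*for all boxes $Y\subseteq X$. Given $\alpha$, $\beta$, and the input data described in Sect. 2, both $LB(Y)$ and $P(Y)$ are calculated deterministically in time polynomial in the input length and $1/\eta$.*

*Proof* By Lemma 1, $f\ge f(c)+q^*-\mathrm{rem}(Y)\ge LB(Y)$ on $Y$, and

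$$f(P(Y))-LB(Y)\le q(x)-\underline q+2\,\mathrm{rem}(Y).$$

The result follows from Lemmas 1 and 7, since $\|r\|^2=\delta(Y)^2/4$. □

Choosing $\eta=1/2000$ and inserting the values from Example 2, we obtain the following bounds.

**Corollary 9** *Suppose that Assumption A holds and that $\|\nabla^2f\|\le L$ on $X$ for a rational $L>0$. With $\alpha=\beta=L$, the semidefinite interval bounding operation satisfies*

$$f(P(Y))-LB(Y)\le0.07\cdot L\cdot\delta(Y)^2+M\cdot\delta(Y)^3\quad\text{for all }Y\subseteq X.$$

*If $\nabla^2f(c(Y))\preceq0$, the choice $\beta=0$ replaces $0.07$ by $0.0455$. If $\nabla^2f(c(Y))\succeq0$, the choice $\alpha=0$ removes the quadratic term.*

**Remark 1** Let $X$ have nonempty interior. Applying $\delta(G_k(Y))\le C_k\,\delta(Y)$ to the box spanned by two points shows that $\partial f/\partial x_k$ is Lipschitzian with constant $C_k$. So row $k$ of the Hessian has norm at most $C_k$, and $\|\nabla^2f\|\le2C_0$ with $C_0$ from (2). The leading constant in Corollary 9 can thus always be made at most $0.14\,C_0$. By Example 1, the actual gain over both forms may be of order $\sqrt n$.

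On large boxes the cubic term may dominate. Taking the larger lower bound and the better point from our operation and from Baumann's keeps both guarantees.

## 5 Optimality of the constant

We need two published results. The first is the mean central limit theorem in the form given by Goldstein (2010). If $X_1,\dots,X_d$ are independent and centered, their sum has variance $s^2>0$, and $h$ is Lipschitzian with constant one, then

$$\Big|\mathbb E\,h\Big(\sum_jX_j\Big)-\mathbb E\,h(sZ)\Big|\le s^{-2}\sum_j\mathbb E|X_j|^3. \tag{16}$$

The second concerns the smooth label cover problem. An instance consists of a regular graph $(V,E)$ and, for every edge $e$ and each endpoint $v$ of $e$, a map $\pi_{ev}:\{1,\dots,d\}\to\{1,\dots,d'\}$. A labeling $j:V\to\{1,\dots,d\}$ satisfies the edge $e=vw$ if $\pi_{ev}(j(v))=\pi_{ew}(j(w))$.

**Theorem 10** *For all $\zeta,\gamma>0$ there are integers $d,d'$, and an integer $t$ which depends on $\zeta$ only, such that it is NP-hard to distinguish the following two cases:*

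- *(YES) Some labeling satisfies all edges.*
- *(NO) Every labeling satisfies fewer than $\zeta|E|$ edges.*

*This holds for instances with the following properties.*

*(i) For every $v$ and all labels $i\ne j$, we have $\pi_{ev}(i)=\pi_{ev}(j)$ for at most a fraction $\gamma$ of the edges $e$ at $v$.*

*(ii) Every fiber of every map $\pi_{ev}$ has at most $t$ elements.*

*(iii) Every set of $\epsilon|V|$ vertices spans at least $\epsilon^2|E|/2$ edges.*

*Proof* See Guruswami et al. (2016). We use the formulation of Briët et al. (2017, Theorem 2.1). □

For such an instance, let $\mathcal H$ be the linear space of all families $b=(b_v)_{v\in V}$ of vectors in $\mathbb R^d$ with

$$\sum_{j\in\pi_{ev}^{-1}(l)}b_v(j)=\sum_{j\in\pi_{ew}^{-1}(l)}b_w(j)\quad\text{for all }e=vw\in E\text{ and all }l. \tag{17}$$

The next lemma is the decoding argument of Briët et al. (2017, Sect. 3.3). We include a proof because we need a slightly different statement.

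**Lemma 11** *For all $\Lambda,\epsilon>0$ there are $\zeta,\gamma>0$ with the following property. In every NO instance of Theorem 10 and for every $b\in\mathcal H$, fewer than $\epsilon|V|$ vertices satisfy both $\|b_v\|\le2\Lambda$ and $\|b_v\|_\infty>\epsilon$.*

*Proof* Put $a=36\Lambda^2/\epsilon^2$, $\zeta=\epsilon^2/(4a^2)$, $t=t(\zeta)$, and $\gamma=\epsilon^2/(4a^2t^4)$. Suppose that the set $V_0$ of such vertices has at least $\epsilon|V|$ elements. For $v\in V_0$ define

$$S_v=\{j:|b_v(j)|\ge\epsilon/3\}\quad\text{and}\quad S_v'=\{j:|b_v(j)|\ge\epsilon/(3t)\}.$$

Then $|S_v|\le a$ and $|S_v'|\le at^2$.

Call an edge $e=vw$ inside $V_0$ good if $\pi_{ev}$ is injective on $S_v'$ and $\pi_{ew}$ is injective on $S_w'$. By (i), injectivity fails for at most a fraction $\gamma a^2t^4/2$ of the edges at any $v\in V_0$. By (iii), there are thus at least $(\epsilon^2/2-\gamma a^2t^4)|E|=\epsilon^2|E|/4$ good edges.

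For a good edge, choose $j$ with $|b_v(j)|>\epsilon$ and let $l=\pi_{ev}(j)$. By (ii) and injectivity, the left-hand side of (17) exceeds $2\epsilon/3$ in absolute value. On the right-hand side, the labels outside $S_w'$ contribute at most $\epsilon/3$, and there is at most one other label. This label must exist and belong to $S_w$. Hence $\pi_{ev}(S_v)$ and $\pi_{ew}(S_w)$ intersect.

Label the vertices $v\in V_0$ independently and uniformly from $S_v$. Each good edge is then satisfied with probability at least $a^{-2}$. So some labeling satisfies at least $\zeta|E|$ edges, which is a contradiction. □

**Theorem 12** *Let $\alpha,\beta\ge0$ be rational and not both zero, and let $0\le C<K(\alpha,\beta)/8$. Given rational data as in (9), it is NP-hard to calculate a number $LB$ with*

$$q^*-C\cdot\delta(Q_r)^2\le LB\le q^*.$$

*This remains true if an additional error $M\cdot\delta(Q_r)^p$ is allowed, where $p>2$ is fixed and $\log M$ is bounded by a fixed polynomial in the encoding length of $H$.*

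*Proof* *Choice of a profile.* By Definition 3 there is a profile with $\mathcal N-\mathcal D>4C\|r\|^2$. By continuity we may assume that it is rational. In this proof, $r$ and $\Lambda$ refer to this fixed profile. Since $\mathcal N\ne\mathcal D$, the number $\varrho=\sum\rho_i^2$ is positive.

Rational points are dense on the unit circle. We can therefore choose a rational feasible point $s,m_i,\sigma_i$ of (3) such that $\sigma_i>0$, the numbers $R_i=\sqrt{m_i^2+\sigma_i^2}$ are rational, and its value $\mathcal D'$ satisfies

$$\mathcal N-\mathcal D'>4C\|r\|^2. \tag{18}$$

There are a finite set $\Omega$, equipped with the uniform distribution, and functions $p_i:\Omega\to\{-R_i,R_i\}$ with mean $m_i$. The functions $\chi_i=(p_i-m_i)/\sigma_i$ take rational values and have mean zero and variance one.

*The quadratic function.* For an instance of Theorem 10, we introduce variables $x(i,v,\omega)\in[-r_i,r_i]$, where $i$ runs through the profile, $v\in V$, and $\omega\in\Omega^d$. With $n_0=|V|\cdot|\Omega|^d$, the squared diameter of this box is $4n_0\|r\|^2$. For $b\in\mathcal H$ put

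$$(Jb)(i,v,\omega)=\rho_i\sum_{j=1}^db_v(j)\,\chi_i(\omega_j).$$

Then $\|Jb\|^2=\varrho\,n_0\,\mathbb E_v\|b_v\|^2$, where $\mathbb E_v$ is the average over $V$. Let $\Pi$ be the orthogonal projection onto $J\mathcal H$ and define

$$H=\beta I-\varrho\,\Pi\quad\text{and}\quad g(i,v,\omega)=-\lambda_i.$$

These data are rational and can be calculated in polynomial time. Moreover, $-\alpha I\preceq H\preceq\beta I$. We have

$$\frac\varrho2\,x^T\Pi x=\max_{b\in\mathcal H}\Big(x^TJb-\frac{\|Jb\|^2}{2\varrho}\Big).$$

Minimizing over $x$ first, we conclude that

$$q^*=n_0\cdot\min_{b\in\mathcal H}\mathbb E_v\,\psi(b_v),$$

where for $y\in\mathbb R^d$

$$\psi(y)=\frac{\|y\|^2}2-\sum_i\mathbb E_\omega\,h_{r_i}\Big(\lambda_i+\rho_i\sum_jy_j\chi_i(\omega_j)\Big).$$

*YES instances.* Let the labeling $j$ satisfy all edges, and let $b_v$ be $s$ times the unit vector with index $j(v)$. Then $b\in\mathcal H$. Inserting $x=p_i(\omega_{j(v)})$ into the definition of $h_{r_i}$ gives $\psi(b_v)\le\mathcal D'$. Hence

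$$LB\le q^*\le n_0\mathcal D'.$$

*NO instances.* The Lipschitz property of $h_{r_i}$ gives $\psi(y)\ge N(0)+\|y\|^2/2-\Lambda\|y\|$. Thus $\psi(y)\ge\mathcal N-\Lambda^2/2$ for all $y$, and $\psi(y)\ge\mathcal N$ if $\|y\|\ge2\Lambda$. Furthermore, (16) yields

$$\psi(y)\ge N(\|y\|)-c_1\|y\|_\infty\ge\mathcal N-c_1\|y\|_\infty,\quad\text{where }c_1=\Lambda\max_i\|\chi_i\|_\infty.$$

By (18) we can fix an $\epsilon>0$ with

$$\mathcal N-(c_1+\Lambda^2/2)\,\epsilon-4C\|r\|^2>\mathcal D'. \tag{19}$$

Choose $\zeta$ and $\gamma$ according to Lemma 11. For every $b\in\mathcal H$, all but a fraction $\epsilon$ of the vertices then have $\psi(b_v)\ge\mathcal N-c_1\epsilon$. Therefore

$$LB\ge q^*-4Cn_0\|r\|^2\ge n_0\big(\mathcal N-(c_1+\Lambda^2/2)\,\epsilon-4C\|r\|^2\big)>n_0\mathcal D'.$$

So comparing $LB$ with $n_0\mathcal D'$ distinguishes the two cases.

*The additional error.* Multiply $g$ and the box by $\mu>0$. This leaves $H$ unchanged, multiplies $q^*$ and $\delta^2$ by $\mu^2$, and multiplies $M\delta^p$ by $\mu^p$. For a sufficiently small $\mu$ of polynomial length, the additional error is absorbed by the fixed slack in (19). □

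Since $f(P(Y))\ge\min_Yf$, Theorem 12 applies to every bounding operation, however its point is chosen.

**Corollary 13** *Assume $\mathrm P\ne\mathrm{NP}$ and fix rational $L,\alpha>0$. Consider deterministic polynomial-time bounding operations for quadratic functions whose gap is at most $C\cdot\delta(Y)^2+M\cdot\delta(Y)^3$, with $M$ as in Theorem 12.*

*(a) For Hessians with $\|H\|\le L$, the infimum of the achievable constants $C$ is*

$$\Big(\frac3{16}-\frac{\varphi(\tau)}{4\tau}\Big)\cdot L=0.06971\ldots\cdot L,\quad\text{where }\tau=\Phi^{-1}(3/4).$$

*(b) If only $H\succeq-\alpha I$ is assumed, the infimum is $\alpha/8$.*

*Proof* Part (a) follows from Theorems 5, 8, and 12. In (b), Theorem 8 achieves $\alpha/8$. Conversely, Lemma 2 and (4) give

$$\frac{K(\alpha,\beta)}\alpha\ge\frac{\kappa(\alpha,\beta)}\alpha=1+A-\frac{A\,\varphi(\tau)}{\tau\,(1-\Phi(\tau))}.$$

For $\beta\to\infty$ we have $A\to1$ and $\tau\to\infty$, so the right-hand side tends to one. Thus Theorem 12 excludes every $C<\alpha/8$. □

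## 6 Discussion

Table 1 compares the leading constants for functions with $\|\nabla^2f\|\le L$.

**Table 1** Coefficient of $L\cdot\delta(Y)^2$ in the gap

| Bounding operation | Coefficient |
|---|---|
| Centered form and Baumann's form | at least $\sqrt n/4-1/8$ in Example 1 |
| $\alpha$BB underestimator | at most $0.125$ |
| Semidefinite interval bounding operation | at most $0.07$, plus a cubic term |
| Any deterministic polynomial-time operation, if $\mathrm P\ne\mathrm{NP}$ | at least $0.0697$ in the worst case |

Corollary 13(b) shows that the $\alpha$BB constant cannot be lowered in polynomial time, unless $\mathrm P=\mathrm{NP}$, as long as only the smallest eigenvalue is controlled. The gain in Theorem 8 comes from using both ends of the spectrum.

Our results have some limits. The new operation needs enclosures of second derivatives, while the centered form needs only first derivatives. The constant of the cubic term may grow with $n$. Optimality refers to running times which are polynomial in the dimension. For small $n$, minimizing the quadratic model exactly gives a rate of convergence of three and may well be preferable. We have not carried out numerical experiments, so we make no claim about the overall run time of a branch-and-bound method that solves a semidefinite program for each box.

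Finally, Theorems 8 and 12 identify $K(\alpha,\beta)/8$ as the threshold for $\beta>\alpha$ as well. In this range we have the variational description of Definition 3 and the bounds $\kappa(\alpha,\beta)\le K(\alpha,\beta)\le\alpha$, and a closed form remains open.
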